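# A Short Convergence Proof for Federated Learning under a Mixture of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm `FedEM` of Marfoq, Neglia, Bellet, Kameni and Vidal learns shared component models by local SGD and personal mixture weights by expectation-maximization (EM). Their main theorem bounds two measures of stationarity, averaged over $K$ rounds: the squared gradient in the components is $\mathcal O(K^{-1/2})$, and the gain from updating the weights is $\mathcal O(K^{-3/4})$.

We give a short, self-contained proof. One elementary inequality places both measures in the same telescoping sum. The argument needs no Hessian computation, no dissimilarity assumption and no lower bound on $K$, and it improves the second rate to the sharp $\mathcal O(1/K)$. The same idea proves the general form of the theorem, for federated surrogate optimization, with the same improved rate.

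## 1 Introduction

In federated learning, clients train models together while their data stay on their devices. When their distributions differ, a single model rarely suits them all. Marfoq et al. [1] model each local distribution as a mixture of $M$ shared components. Their algorithm `FedEM` updates the components by local SGD and each client's weights by an EM step. Their main result [1, Theorem 3.2] gives a rate of convergence to stationarity for each of the two blocks.

**Previous work on the convergence of `FedEM`.** The proof in [1, App. G] rests on nine lemmas and has three stages.

1. It analyzes an abstract surrogate method, controlling client drift through a recursion in the style of [2].
2. It bounds the gain in the weights by a separate argument. A Cauchy–Schwarz step there produces the exponent $3/4$.
3. It shows that `FedEM` fits the abstract framework. This requires computing and bounding the block Hessian of a Kullback–Leibler divergence.

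Later papers invoke this analysis [3, 4]. Others treat related algorithms. Guo et al. [5] bound the gradient in the components for a modified mixture objective. Wang et al. [6] pass from an EM objective to a semiparametric likelihood using Jensen's inequality and the equality of gradients. Pillutla et al. [7] take gradient steps in both shared and personal parameters and assume smoothness in both, whereas a mixture log-likelihood need not be uniformly smooth in the weights. Dieuleveut et al. [8] aggregate surrogates instead of parameters. We know of no proof of both bounds for `FedEM` other than the original one.

**Our contributions.** We show that an EM update of the weights keeps *half of its gain* when the components move at the same time, up to the usual first- and second-order terms (Proposition 3.1). The proof views the new iterate as the midpoint between making no move and making twice the move. This replaces stages 2 and 3. Stage 1 reduces to a few lines, because the theorem already assumes bounded gradients.

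The other ingredients are known. The Jensen bound is the classical EM inequality [9]. Bounding client drift by second moments is standard for local SGD [10, 11], as is absorbing it under a dissimilarity condition [2]. The closest precedent for Proposition 3.1 is the proof of Mairal [12, Proposition 2.1], which keeps the surrogate's approximation error in the descent inequality and uses that this error is smooth and non-negative.

**Paper outline.** Section 2 sets up the problem and Section 3 states the results. The proof of the main theorem consists of App. A and App. B.1–B.2. App. B.3 and App. C prove extensions on which it does not depend.

## 2 Problem Formulation

There are $T$ clients and $n$ samples. Client $t$ holds the samples indexed by a set $I_t$ of size $n_t$. We put $\omega_t=n_t/n$ and write $t(i)$ for the owner of sample $i$. The loss of a parameter $\theta\in\mathbb R^d$ on sample $i$ is $l_i(\theta)$.

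The components $\theta_1,\dots,\theta_M$ are the rows of $\Theta\in\mathbb R^{M\times d}$. Client $t$ has a probability vector $\pi_t$ on $[M]$, and $\Pi=(\pi_t)_t$. Matrices carry the Frobenius norm and inner product.

The statistical model [1, Assumptions 1–3] matters here only through the form of the negative log-likelihood. Up to an additive constant, it is

$$
f(\Theta,\Pi)=-\frac1n\sum_{i=1}^n\log p_i,\qquad p_i=\sum_{m=1}^M\pi_{t(i)m}\,e^{-l_i(\theta_m)}. \tag{1}
$$

**Assumption 1** ([1, Assumption 4]). $f\ge f^*$ for some $f^*\in\mathbb R$.

**Assumption 2** (Smoothness; [1, Assumption 5]). Each $l_i$ is $L$-smooth, that is, $\nabla l_i$ is $L$-Lipschitz.

**Assumption 3** (Bounded gradient; [1, Assumption 7]). $\|\nabla l_i(\theta)\|\le B$ for all $i$ and $\theta$.

The theorem in [1] also assumes that the losses are twice continuously differentiable and that the clients have bounded dissimilarity. Our proof of it uses neither condition.

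## 3 Federated Expectation-Maximization

### 3.1 One Step of Expectation-Maximization

At a point $(\Theta,\Pi)$, the posterior probabilities, the updated weights and the local objectives are

$$
q_{im}=\frac{\pi_{t(i)m}\,e^{-l_i(\theta_m)}}{p_i},\qquad
\pi^+_{tm}=\frac1{n_t}\sum_{i\in I_t}q_{im},\qquad
Q_t(X)=\frac1{n_t}\sum_{i\in I_t}\sum_{m=1}^M q_{im}\,l_i(x_m), \tag{2}
$$

where $x_m$ is row $m$ of $X$. Row $m$ of $\nabla Q_t(X)$ is $\frac1{n_t}\sum_{i\in I_t}q_{im}\nabla l_i(x_m)$, and each $(q_{im})_m$ is a probability vector. Hence Assumptions 2–3 and differentiation of (1) give

$$
Q_t\text{ is }L\text{-smooth},\qquad \|\nabla Q_t\|\le B,\qquad \sum_t\omega_t\nabla Q_t(\Theta)=\nabla_\Theta f(\Theta,\Pi). \tag{3}
$$

The gain from updating only the weights is

$$
\Delta_\Pi f(\Theta,\Pi)=f(\Theta,\Pi)-f(\Theta,\Pi^+).
$$

Our key inequality is deterministic (proof in App. A).

**Proposition 3.1.** *Under Assumptions 2–3, $\Delta_\Pi f(\Theta,\Pi)\ge0$, and every $S\in\mathbb R^{M\times d}$ satisfies*

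$$
f(\Theta+S,\Pi^+)+\frac12\Delta_\Pi f(\Theta,\Pi)\le f(\Theta,\Pi)+\langle\nabla_\Theta f(\Theta,\Pi),S\rangle+\frac{L+B^2}{2}\|S\|^2. \tag{4}
$$

### 3.2 Client-Server Algorithm

`FedEM` [1, Alg. 2] starts from a point $(\Theta^0,\Pi^0)$, which we regard as fixed. With $J$ local steps and learning rate $\eta$, round $k$ proceeds as follows.

1. Each client $t$ computes (2) at $(\Theta^k,\Pi^k)$ and sets $\pi_t^{k+1}=\pi_t^+$.
2. From $X_t^0=\Theta^k$, it runs $X_t^{j+1}=X_t^j-\eta\,\Gamma_t^j$ for $0\le j<J$, where $\Gamma_t^j$ is a stochastic gradient of $Q_t$.
3. The server sets $\Theta^{k+1}=\sum_t\omega_tX_t^J$.

**Assumption 4** (Unbiased gradients and bounded variance; [1, Assumption 6]). Given the earlier rounds and the client's earlier steps, $\Gamma_t^j$ has mean $\nabla Q_t(X_t^j)$ and variance at most $\sigma^2$.

In [1] this assumption is worded for the unweighted losses and applied to the weighted ones, as here. For the mini-batch solver of [1] it holds automatically. There, row $m$ of $\Gamma_t^j$ is the average of $q_{im}\nabla l_i$ over a uniformly drawn batch, once the batch size is absorbed into $\eta$. So $\Gamma_t^j$ is unbiased and $\|\Gamma_t^j\|^2\le MB^2$, and we may take $\sigma^2=MB^2$.

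**Theorem 3.2.** *Let Assumptions 1–4 hold, let $a_0>0$ and $K\ge1$, and run `FedEM` with $\eta=a_0/\sqrt K$. Put*

$$
V^2=B^2+\sigma^2,\qquad R=f(\Theta^0,\Pi^0)-f^*+(3L+B^2)V^2J^2a_0^2 .
$$

*Then $\Delta_\Pi f(\Theta^k,\Pi^k)\ge0$ for every $k$, and*

$$
\frac1K\sum_{k=1}^K\mathbb E\big\|\nabla_\Theta f(\Theta^k,\Pi^k)\big\|^2\le\frac{R}{Ja_0\sqrt K},
\qquad
\frac1K\sum_{k=1}^K\mathbb E\,\Delta_\Pi f(\Theta^k,\Pi^k)\le\frac{2R}{K}. \tag{5}
$$

Theorem 3.2 (proof in App. B.2) implies [1, Theorem 3.2]. The second bound of that theorem is proved in expectation, although it is displayed without an expectation sign. The next result (proof in App. C) gives it along sample paths as well.

**Corollary 3.3.** *In the setting of Theorem 3.2, use the mini-batch solver and take $\sigma^2=MB^2$. With probability at least $1-\exp\big(-2\sqrt K/(Ja_0V^2)\big)$,*

$$
\frac1K\sum_{k=1}^K\Delta_\Pi f(\Theta^k,\Pi^k)\le\frac{2(R+1)}K .
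$$

*In particular, almost surely this bound holds for all large enough $K$.*

**Remark 1.** The order $1/K$ cannot be improved. Take one client, one sample, the logistic loss, $M=2$ and $\pi^0=(\frac12,\frac12)$, with $a=e^{-l_1(\theta_1^0)}$ different from $b=e^{-l_1(\theta_2^0)}$. As $K\to\infty$ we have $\Theta^1\to\Theta^0$. The term $k=1$ of the sum therefore tends to $\log\frac{(a+b)(a^3+b^3)}{(a^2+b^2)^2}>0$, and all other terms are non-negative.

### 3.3 Federated Surrogate Optimization

Marfoq et al. deduce their theorem from an abstract one [1, Theorem 3.2′], in which gradients may be unbounded. Our argument covers that statement too. Let $f(u,v)=\sum_t\omega_tf_t(u,v_t)$, where $\omega$ is any probability vector, $u\in\mathbb R^{d_u}$ and $v_t\in\mathcal V$.

**Definition 1** (Partial first-order surrogate [1]). We call $g_t$ a partial first-order surrogate of $f_t$ near $(u_0,v_0)$ if the error $r_t=g_t-f_t$ and $g_t$ satisfy:

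1. $r_t\ge0$ everywhere.
2. $r_t$ is $L$-smooth in $u$, and both $r_t$ and $\nabla_ur_t$ vanish at $(u_0,v_0)$.
3. If $v^+$ minimizes $g_t(u_0,\cdot)$, then $g_t(u,v_0)-g_t(u,v^+)$ equals a number $d_{\mathcal V}(v_0,v^+)\ge0$ that does not depend on $u$.

Condition 3 is written in the form in which [1] uses it (proof of Lemma G.1) and verifies it for `FedEM` (Lemma G.6).

In round $k$ of the abstract method [1, Alg. 3], client $t$ forms such a surrogate $g_t$ near $(u^k,v_t^k)$ and takes $v_t^{k+1}$ to be a minimizer of $g_t(u^k,\cdot)$. Steps 2 and 3 of Section 3.2 follow, with $u$ in place of $\Theta$ and $Q_t=g_t(\cdot,v_t^k)$.

**Theorem 3.2′.** *Let Assumptions 1 and 4 hold. Suppose that in every round the surrogates are $L$-smooth in $u$ and satisfy, for constants $G,\beta\ge0$,*

$$
\sum_t\omega_t\|\nabla Q_t(u^k)\|^2\le G^2+\beta^2\Big\|\sum_t\omega_t\nabla Q_t(u^k)\Big\|^2. \tag{6}
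$$

*Let $\eta=a_0/\sqrt K$, with $K$ so large that $J\eta L\max\{2,40\beta^2\}\le1$. Put $R'=f(u^0,v^0)-f^*+20L(\sigma+G)^2J^2a_0^2$. Then $f(u^k,v^k)\ge f(u^k,v^{k+1})$ for every $k$, and*

$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla_uf(u^k,v^k)\|^2\le\frac{4R'}{Ja_0\sqrt K},
\qquad
\frac1K\sum_{k=1}^K\mathbb E\big[f(u^k,v^k)-f(u^k,v^{k+1})\big]\le\frac{2R'}K .
$$

The proof is in App. B.3.

## 4 Conclusion

Both convergence bounds for `FedEM` follow from one descent inequality, provided that it retains a fixed fraction of the gain in the weights. A midpoint comparison supplies this fraction. It shortens the proof and gives the sharp rate for the weights. We have treated the client-server setting only. The fully decentralized algorithm is the subject of a separate result [1, Theorem 3.3], which we have not revisited.

## References

[1] O. Marfoq, G. Neglia, A. Bellet, L. Kameni, R. Vidal. Federated multi-task learning under a mixture of distributions. NeurIPS, 2021. arXiv:2108.10252. Numbering follows the arXiv version in which Assumption 7 is the bounded gradient assumption.

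[2] J. Wang, Q. Liu, H. Liang, G. Joshi, H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS, 2020.

[3] Y. Wu, S. Zhang, W. Yu, Y. Liu, Q. Gu, D. Zhou, H. Chen, W. Cheng. Personalized federated learning under mixture of distributions. ICML, 2023.

[4] D. Chen, L. Yao, D. Gao, B. Ding, Y. Li. Efficient personalized federated learning via sparse model-adaptation. ICML, 2023.

[5] Y. Guo, X. Tang, T. Lin. FedRC: Tackling diverse distribution shifts challenge in federated learning by robust clustering. ICML, 2024.

[6] Z. Wang, P. Li, G. Yang, Q. Zhang. FedSPM: Routing-enabled federated learning under dual heterogeneity via semiparametric mixture. arXiv:2607.04085, 2026.

[7] K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, L. Xiao. Federated learning with partial model personalization. ICML, 2022.

[8] A. Dieuleveut, G. Fort, M. Hegazy, H.-T. Wai. Federated majorize-minimization: Beyond parameter aggregation. arXiv:2507.17534, 2025.

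[9] A. P. Dempster, N. M. Laird, D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. J. Roy. Statist. Soc. B 39, 1977.

[10] S. U. Stich. Local SGD converges fast and communicates little. ICLR, 2019.

[11] H. Yu, S. Yang, S. Zhu. Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. AAAI, 2019.

[12] J. Mairal. Optimization with first-order surrogate functions. ICML, 2013.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 1963.

# Appendix

## A Proof of Proposition 3.1

Let $s_m$ be row $m$ of $S$, and put $\delta_{im}=l_i(\theta_m+s_m)-l_i(\theta_m)$. Assumption 3 gives $|\delta_{im}|\le\varepsilon:=B\|S\|$. By (3),

$$
D:=\frac1n\sum_{i,m}q_{im}\delta_{im}=\sum_t\omega_t\big[Q_t(\Theta+S)-Q_t(\Theta)\big]\le\langle\nabla_\Theta f(\Theta,\Pi),S\rangle+\frac L2\|S\|^2. \tag{7}
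$$

For $b\in\{0,1,2\}$, define

$$
Z_i(b)=\sum_m\pi^+_{t(i)m}\,e^{-l_i(\theta_m)-b\delta_{im}},\qquad \psi(b)=-\frac1n\sum_i\log Z_i(b).
$$

Thus $\psi(0)=f(\Theta,\Pi^+)$ and $\psi(1)=f(\Theta+S,\Pi^+)$. If $\pi_{tm}=0$, then $\pi^+_{tm}=0$ and $q_{im}=0$ for all $i\in I_t$. We omit such terms from the sums.

**The EM bound.** For $i\in I_t$, Jensen's inequality gives

$$
\log\frac{Z_i(b)}{p_i}=\log\sum_mq_{im}\frac{\pi^+_{tm}}{\pi_{tm}}e^{-b\delta_{im}}\ge\sum_mq_{im}\Big(\log\frac{\pi^+_{tm}}{\pi_{tm}}-b\delta_{im}\Big).
$$

Average over all $i$. By the definition of $\pi^+$, the logarithms on the right average to $\sum_t\omega_t\,\mathrm{KL}(\pi_t^+\|\pi_t)\ge0$. Therefore

$$
\psi(b)\le f(\Theta,\Pi)+bD. \tag{8}
$$

The case $b=0$ says that $\Delta_\Pi f(\Theta,\Pi)\ge0$.

**The midpoint bound.** For $|\delta|\le\varepsilon$ we have $\frac12(1+e^{-2\delta})=e^{-\delta}\cosh\delta\le e^{-\delta}e^{\varepsilon^2/2}$. Applying this term by term,

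$$
\sqrt{Z_i(0)Z_i(2)}\le\frac{Z_i(0)+Z_i(2)}2\le e^{\varepsilon^2/2}Z_i(1).
$$

Take logarithms, average over $i$, and use (8) with $b=2$:

$$
\psi(1)\le\frac{\psi(0)+\psi(2)}2+\frac{\varepsilon^2}2\le f(\Theta,\Pi)-\frac12\Delta_\Pi f(\Theta,\Pi)+D+\frac{B^2}2\|S\|^2 .
$$

Together with (7), this is (4). ∎

## B Convergence Proofs

### B.1 Additional Notations

Let $f_k$, $\nabla_k$ and $\Delta_k$ be the values of $f$, $\nabla_\Theta f$ and $\Delta_\Pi f$ at $(\Theta^k,\Pi^k)$. Let $\mathbb E_k$ denote expectation given everything that precedes the local steps of round $k$. Put $h=J\eta$, so that $(K+1)h^2\le2J^2a_0^2$. The server's step in round $k$ is

$$
S_k=\Theta^{k+1}-\Theta^k=-\eta\sum_t\omega_t\sum_{j<J}\Gamma_t^j .
$$

For the analysis we let the rounds run over $k=0,\dots,K$.

### B.2 Proof of Theorem 3.2

By Assumption 4 and (3), $\mathbb E_k\|\Gamma_t^j\|^2\le V^2$. The matrix $-S_k/h$ is a convex combination of the $\Gamma_t^j$, and $X_t^j-\Theta^k$ is a sum of at most $J$ local steps. Hence

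$$
\mathbb E_k\|S_k\|^2\le h^2V^2,\qquad \mathbb E_k\|X_t^j-\Theta^k\|\le hV. \tag{9}
$$

Unbiasedness, the identity $\nabla_k=\sum_t\omega_t\nabla Q_t(\Theta^k)$ and the smoothness of $Q_t$ give

$$
\|\mathbb E_kS_k+h\nabla_k\|=\eta\Big\|\sum_t\omega_t\sum_{j<J}\mathbb E_k\big[\nabla Q_t(X_t^j)-\nabla Q_t(\Theta^k)\big]\Big\|\le\eta L\sum_t\omega_t\sum_{j<J}\mathbb E_k\|X_t^j-\Theta^k\|. \tag{10}
$$

By (9), the right side is at most $Lh^2V$. Since $\|\nabla_k\|\le B\le V$,

$$
\langle\nabla_k,\mathbb E_kS_k\rangle\le-h\|\nabla_k\|^2+Lh^2V^2. \tag{11}
$$

Apply Proposition 3.1 with $S=S_k$. It shows that $\Delta_k\ge0$ and, with (9) and (11), that

$$
h\|\nabla_k\|^2+\frac12\Delta_k\le f_k-\mathbb E_kf_{k+1}+\frac{3L+B^2}2V^2h^2 .
$$

Take expectations, sum over $k=0,\dots,K$, and use $f_{K+1}\ge f^*$:

$$
h\sum_{k=0}^K\mathbb E\|\nabla_k\|^2+\frac12\sum_{k=0}^K\mathbb E\Delta_k\le R .
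$$

All terms on the left are non-negative and $hK=Ja_0\sqrt K$, so both bounds in (5) follow. ∎

### B.3 Proof of Theorem 3.2′

We use the notation of App. B.1 with $(u,v)$ in place of $(\Theta,\Pi)$. Fix a round $k$ and write $u,v,v^+,s$ for $u^k,v^k,v^{k+1},S_k$. Let $g=\sum_t\omega_tg_t$, $r=g-f$ and $\kappa=\sum_t\omega_td_{\mathcal V}(v_t,v_t^+)\ge0$.

**The midpoint bound.** By Definition 1, $g(u,v)=f_k$, $\nabla_ug(u,v)=\nabla_k$ and $g(\cdot,v^+)=g(\cdot,v)-\kappa$. In particular,

$$
\Delta_k=\kappa+r(u,v^+)\ge0 .
$$

The function $r(\cdot,v^+)$ is non-negative and $L$-smooth. Expanding it around $u+s$ in the directions $\pm s$ gives

$$
r(u,v^+)\le r(u,v^+)+r(u+2s,v^+)\le2r(u+s,v^+)+L\|s\|^2 .
$$

Hence $\kappa+r(u+s,v^+)\ge\frac12\Delta_k-\frac L2\|s\|^2$. By the smoothness of $g$,

$$
f_{k+1}=g(u+s,v)-\kappa-r(u+s,v^+)\le f_k+\langle\nabla_k,s\rangle+L\|s\|^2-\frac12\Delta_k. \tag{12}
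$$

**Local steps.** Let $\rho_t=\max_{j\le J}(\mathbb E_k\|X_t^j-u\|^2)^{1/2}$ and $\rho=\sum_t\omega_t\rho_t$. By Minkowski's inequality,

$$
(\mathbb E_k\|\Gamma_t^j\|^2)^{1/2}\le\sigma+\|\nabla Q_t(u)\|+L\,(\mathbb E_k\|X_t^j-u\|^2)^{1/2}.
$$

So $\rho_t$ is finite, by induction on $j$, and $\rho_t\le h(\sigma+\|\nabla Q_t(u)\|+L\rho_t)$. Condition (6) gives $\sum_t\omega_t\|\nabla Q_t(u)\|\le G+\beta\|\nabla_k\|$. Since $hL\le\frac12$, we obtain

$$
\rho\le2h\big(\sigma+G+\beta\|\nabla_k\|\big). \tag{13}
$$

Because $s=\sum_t\omega_t(X_t^J-u)$, we have $\mathbb E_k\|s\|^2\le\rho^2$. Inequality (10) did not use bounded gradients, and it gives $\|\mathbb E_ks+h\nabla_k\|\le hL\rho$.

**Conclusion.** Insert these two estimates in (12):

$$
\begin{aligned}
\mathbb E_kf_{k+1}-f_k+\frac12\Delta_k
&\le-h\|\nabla_k\|^2+hL\rho\|\nabla_k\|+L\rho^2\\
&\le-\frac h2\|\nabla_k\|^2+\frac54L\rho^2\\
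&\le-\frac h4\|\nabla_k\|^2+10L(\sigma+G)^2h^2 .
\end{aligned}
$$

The second line uses $2L\rho\|\nabla_k\|\le\|\nabla_k\|^2+L^2\rho^2$ and $hL\le\frac12$. The third uses $\rho^2\le8h^2\big((\sigma+G)^2+\beta^2\|\nabla_k\|^2\big)$, from (13), and $40L\beta^2h\le1$. Taking expectations and summing over $k=0,\dots,K$ gives

$$
\frac h4\sum_{k=0}^K\mathbb E\|\nabla_k\|^2+\frac12\sum_{k=0}^K\mathbb E\Delta_k\le R',
$$

which implies both bounds. ∎

## C Proof of Corollary 3.3

For the mini-batch solver, $\|S_k\|\le hV$ always holds. Put $\xi_k=\langle\nabla_k,S_k-\mathbb E_kS_k\rangle-h\|\nabla_k\|^2$. Summing (4) along a sample path and using (11) gives

$$
\frac12\sum_{k=0}^K\Delta_k\le R+\sum_{k=0}^K\xi_k .
$$

Hoeffding's lemma [13] states that $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2c^2/2}$ for all real $\lambda$ whenever $|Y|\le c$. Apply it conditionally, with $Y=\langle\nabla_k,S_k\rangle$, $c=hV\|\nabla_k\|$ and $\lambda=2/(hV^2)$. Here $\lambda^2c^2/2=\lambda h\|\nabla_k\|^2$, so $\mathbb E_ke^{\lambda\xi_k}\le1$.

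It follows that $\mathbb Ee^{\lambda\sum_k\xi_k}\le1$, and Markov's inequality gives

$$
\mathbb P\Big(\sum_{k=0}^K\xi_k>1\Big)\le e^{-\lambda}=\exp\Big(-\frac{2\sqrt K}{Ja_0V^2}\Big).
$$

This proves the first claim. These probabilities are summable in $K$, so the Borel–Cantelli lemma gives the second, however the runs for different $K$ are coupled. ∎
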